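# General Matching Games: A Short Proof of Existence and Efficient Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrido-Lucero and Laraki showed that core stable and renegotiation-proof outcomes exist, and can be computed efficiently, in two kinds of markets where partners play strategic games: additive separable one-to-many markets, and roommates markets that have a stable outcome. We give a short proof, assuming compact sets of feasible payoffs. Stability follows from deferred acceptance on a payoff grid in the first model, and from the theorems of Brouwer and Hall in the second, under the assumption of Alkan and Tuncay. Renegotiation proofness follows from choosing a stable allocation as close as possible to efficient equilibria of the couples' games. One argument covers strictly competitive games with an equilibrium and connected strategy sets, infinitely repeated finite games, and potential games. For bi-matrix games of the first two types, an $\varepsilon$-solution is computed in time polynomial in the input size and in $R/\varepsilon$, where $R$ is the payoff range. For roommates the algorithm, like the original one, starts from a balanced aspiration.

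## 1 Introduction

Stable matching is a basic model of labor markets, admissions and partnership formation. Gale and Shapley [9] proved by deferred acceptance that two-sided markets with fixed preferences have stable matchings, and observed that roommates markets may have none. Irving [14] showed how to decide the roommates problem efficiently.

Later work let partners choose the terms of their match. Shapley and Shubik [21] and Demange and Gale [7] studied transfers in one-to-one markets. Crawford and Knoer [6], Kelso and Crawford [15], and Hatfield and Milgrom [13] studied salaries and contracts. For roommates with non-transferable utility, Alkan and Tuncay [3] reduced stability to the realizability of a *balanced aspiration*.

In the *matching games* of Garrido-Lucero and Laraki [11], the terms are strategies in a two-player game. A stable allocation is *renegotiation proof* if every profitable unilateral deviation destroys stability. The main result of their article [12], which continues [10], is that such allocations exist and can be computed efficiently in the additive separable and roommates submodels. The proof uses deferred acceptance with second-price competitions, the market procedure of [3], and a characterization by constrained Nash equilibria. These equilibria are constructed, and a renegotiation process is shown to converge, class of games by class of games.

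**Contributions.** We reprove that result, stated here as Theorems 2, 4, 5 and 9, without constrained equilibria, competitions or the market procedure. The main step is in Section 5. A strictly competitive or repeated game has an efficient equilibrium payoff, its *anchor*, and every efficient payoff can be played so that only a partner who is below the anchor may wish to deviate. If such a deviation preserves stability, then so does a move of the couple toward its anchor. Minimizing the total gap to the anchors therefore gives existence, and reducing it in steps of size $\varepsilon$ gives the algorithm.

Several ingredients are known.

- Algorithm 1 is deferred acceptance on a grid, as in [6, 15]. Discretizing strategies is considered in [12] and set aside as too costly. We discretize one payoff coordinate instead.
- Theorem 4 is due to Alkan and Tuncay. Our proof combines a fractional core, in the tradition of Scarf [20] and Biró and Fleiner [5], with the decomposition argument of [7].
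- Adjusting payoffs within a fixed matching goes back to Rochford [19], and the median formula of [12] already moves zero-sum couples toward the value. Leaving a reference split only when an outside option binds is the outside option principle. See Abreu and Manea [1], who relate it to work of Moldovanu.
- The trigger strategies are those of the folk theorem [4, 17], and maximizing a potential is the argument of [18].

What we add is the reduction of Section 5, which treats all these games and both submodels at once. No result of [3, 10, 11, 12] is used in the proofs.

We spell out three hypotheses that are implicit in [12], and show that each is needed: individual rationality seat by seat (Remark 1), the assumption of Alkan and Tuncay (Example 1), and connected strategy sets in strictly competitive games (Example 2). Our running times are polynomial in the same parameters as those of [12], but we do not claim its iteration counts independent of the number of agents. As in [12], the time needed to find a balanced aspiration is not bounded here beyond the quasi-linear case (Remark 3).

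**Outline.** Section 2 gives the model. Sections 3 and 4 treat stability in the two submodels. Section 5 treats renegotiation proofness and Section 6 complexity. Section 7 concludes.

## 2 General matching games

### 2.1 Mathematical model

There is a finite set of agents, a set $E$ of potential couples, and a quota $q_i\ge1$ for each agent $i$. We consider two submodels.

- **Additive separable.** The agents are doctors $D$ and hospitals $H$, and $E$ consists of the doctor–hospital pairs. Doctors have quota $1$, and $q_h\le|D|$.
- **Roommates.** The agents are doctors $D$, all pairs belong to $E$, and all quotas are $1$.

Each couple $e=\{i,j\}$ has a two-player game $G_e$. A **matching** is a set $\mu\subseteq E$ that respects the quotas. An **allocation** $\pi$ is a matching together with a strategy profile of $G_e$ for each $e\in\mu$. We write $u^e=(u^e_i,u^e_j)$ for the resulting payoffs. An agent's utility is the sum of her payoffs. We subtract individually rational payoffs, so that being single, or leaving a seat vacant, is worth $0$.

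Let $C_e\subset\mathbb R^2$ be the set of feasible payoffs of $G_e$. **Throughout, $C_e$ is nonempty and compact.** This holds when strategy sets are compact and payoffs are continuous. It also holds for an infinitely repeated finite game, where payoffs are limits of expected $K$-stage averages. There $C_e$ is the convex hull of the pure stage payoffs, and it contains all the expected $K$-stage averages.

Vectors are compared coordinatewise. A point of $C_e$ is **efficient** if no other point of $C_e$ lies above it. By compactness, every point of $C_e$ lies below an efficient one. Let $R$ bound the range of each coordinate on each $C_e$.

### 2.2 Core stability

The **threshold** $t_i$ of agent $i$ at $\pi$ is $\min\{u^e_i: i\in e\in\mu\}$ if her quota is filled, and $0$ otherwise. For a doctor it is her utility. For $e=\{i,j\}$ and a vector $a$, put
$$s_e(a)=\max_{w\in C_e}\ \min\{w_i-a_i,\ w_j-a_j\}.$$
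This function is continuous and nonincreasing. It exceeds $\varepsilon$ exactly when both members of $e$ can gain more than $\varepsilon$ over $a$.

**Definition 1.** Let $\varepsilon\ge0$. An allocation is $\varepsilon$-pairwise stable, or **$\varepsilon$-stable** for short, if

- **(S1)** $u^e_i\ge-\varepsilon$ whenever $i\in e\in\mu$;
- **(S2)** $s_e(t)\le\varepsilon$ for every $e\in E\setminus\mu$;
- **(S3)** $s_e(u^e)\le\varepsilon$ for every $e\in\mu$.

Conditions (S2) and (S3) are the blocking conditions of [12]. We omit $\varepsilon$ when it is $0$. Stability depends only on the matching and the payoffs, and for a fixed matching it is a closed condition.

An additive separable allocation is **$\eta$-core stable** if all utilities are at least $-\eta$ and no hospital $h$, together with at most $q_h$ doctors, can make each of them gain more than $\eta$. For roommates, core stability is pairwise stability.

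**Proposition 1.** *In the additive separable submodel with largest quota $q$, every $\varepsilon$-stable allocation is $2q\varepsilon$-core stable.*

*Proof.* By (S1), utilities are at least $-q\varepsilon$. Suppose that $h$ regroups with at most $q_h$ doctors, each of whom gains more than $\varepsilon$. Leave the retained doctors in their seats. By (S3), each of these seats gains at most $\varepsilon$. Any other seat was worth at least $-\varepsilon$ and at least $t_h-\varepsilon$. It is now vacant, or else worth at most $t_h+\varepsilon$ by (S2). So every seat gains at most $2\varepsilon$. ∎

In particular, stable allocations are core stable, and $\eta$-core stability is obtained by taking $\varepsilon=\eta/(2q)$.

**Remark 1.** Condition (S1) is imposed seat by seat, as it is in the reservation payoffs of [12]. A bound on the hospital's total would not give Proposition 1. A hospital whose two doctors contribute $10$ and $-5$ could dismiss the second and share the saving with the first.

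## 3 One-to-many additive separable matching games

**Theorem 2.** *Every additive separable matching game with compact feasible sets has a stable, hence core stable, allocation.*

We first construct approximately stable allocations.

> **Algorithm 1: Deferred acceptance on a payoff grid.** Input: $\varepsilon>0$.
>
> 1. For each couple $e=\{d,h\}$ and integer $k\ge0$, consider the points $w\in C_e$ with $k\varepsilon\le w_d\le(k+1)\varepsilon$ and $w_h\ge0$. If there are any, choose one that maximizes $w_h$ and call it an *offer*.
> 2. Each doctor lists her offers in decreasing order of her own payoff.
> 3. While some doctor has no offer on hold and has not exhausted her list, she submits her next offer. The hospital $h$ concerned holds it. If $h$ now holds $q_h+1$ offers, it rejects one of least value to it.
> 4. Output the offers on hold.

**Lemma 3.** *Algorithm 1 makes at most $|D||H|(R/\varepsilon+2)$ proposals, and its output is $\varepsilon$-stable.*

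*Proof.* Each couple has at most $R/\varepsilon+2$ offers, and each offer is submitted at most once. Offers are nonnegative, so (S1) holds, $t\ge0$, and $t_i\le u_i^e$ whenever $i\in e\in\mu$. It therefore suffices to prove $s_e(t)\le\varepsilon$ for every couple $e=\{d,h\}$, matched or not.

Suppose that $w\in C_e$ has $w_d>t_d+\varepsilon$ and $w_h>t_h+\varepsilon$. The offer $v$ chosen in a strip containing $w$ satisfies $v_d>t_d$ and $v_h\ge w_h>t_h$. By the first inequality, $d$ submitted $v$ and it was rejected. At that moment $h$ was left with $q_h$ offers, each worth at least $v_h$, and later proposals preserve this. Hence $t_h\ge v_h$, a contradiction. ∎

*Proof of Theorem 2.* The matchings with their payoffs form the compact space $\bigsqcup_\mu\prod_{e\in\mu}C_e$. For $\varepsilon>0$, its $\varepsilon$-stable points form closed nested sets, which are nonempty by Lemma 3. A point of their intersection is stable. ∎

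## 4 Roommates matching games

The roommates theorem of [12] is set in the framework of [3], where one partner's payoff is a continuous, strictly decreasing function of the other's. Only the nonnegative part of this frontier matters, and that part is compact. We need just the following consequence of the assumption: a gain of one partner can be shared with the other.

**(T)** If $a\in\mathbb R^2_+$, $w\in C_e$, $w\ge a$ and $w\ne a$, then $s_e(a)>0$.

**Definition 2.** Let $v\in\mathbb R_+^D$. Doctor $i$ is **active** if $v_i>0$. The **demand graph** joins $i$ and $j$ when $(v_i,v_j)\in C_{\{i,j\}}$. The vector $v$ is a **balanced aspiration** if $s_e(v)\le0$ for all $e$, and every set $B$ of active doctors has at least $|B|$ neighbors. It is **realizable** if some matching in the demand graph covers all active doctors.

The condition on $B$ says that no set is overdemanded, so the output of the market procedure of [3] is a balanced aspiration in this sense.

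**Theorem 4.** *A roommates matching game with compact feasible sets satisfying (T) has a balanced aspiration. For any balanced aspiration $v$, a stable allocation exists if and only if $v$ is realizable.*

*Proof.* **Existence.** Let $M>0$ exceed all feasible payoffs. On the box $[0,2]^E\times[0,M]^D$, consider the continuous map
$$z_e\mapsto z_e+s_e(v),\qquad v_i\mapsto v_i+\sum_{e\ni i}z_e-1,$$
with each coordinate truncated to its interval. By Brouwer's theorem it has a fixed point $(z,v)$. There, a coordinate with positive increment is at its upper bound, and one with negative increment is $0$.

If $\sum_{e\ni i}z_e>1$, then $v_i=M$. This gives $s_e(v)<0$, and so $z_e=0$, for all $e\ni i$, which is absurd. Hence all these sums are at most $1$. Thus $z_e<2$, and so $s_e(v)\le0$, for every $e$. If $z_e>0$ then $s_e(v)=0$, and (T) shows that $e$ is an edge of the demand graph. We have obtained
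$$z\text{ is supported on the demand graph, and }\sum_{e\ni i}z_e\le1\text{ with equality for active }i.\tag{1}$$
A set $B$ of active doctors sends total weight $|B|$ to its neighbors, each of which receives at most $1$. So $v$ is balanced.

**Criterion.** A matching that realizes $v$ gives a stable allocation with utilities $v$. Conversely, take a stable allocation with matching $\mu$ and utilities $u$. Then $u\ge0$ and $s_e(u)\le0$ for all $e$. Put
$$P=\{i:u_i>v_i\},\qquad Q=\{i:v_i>u_i\}.$$

A doctor $i\in P$ has a partner $j$ in $\mu$, since $u_i>0$. If $u_j\ge v_j$, then (T) gives $s_{\{i,j\}}(v)>0$, which is false. So $\mu$ maps $P$ injectively into $Q$.

Exchanging the roles of $u$ and $v$ shows that every neighbor of a doctor of $Q$ lies in $P$. The doctors of $Q$ are active, so Hall's theorem matches $Q$ into $P$ in the demand graph.

Thus $|P|=|Q|$ and both injections are bijections. Use the second one on $P\cup Q$. The other doctors have $u_i=v_i$, and $\mu$ matches them among themselves or leaves them single with utility $0$. Keeping $\mu$ on these doctors realizes $v$. ∎

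**Example 1.** Condition (T) cannot be dropped. Take three doctors with $C_e=\{(1,1)\}$ for each pair. Matching any two of them is stable, but the balanced aspiration $(1,1,1)$ is not realizable. □

## 5 Renegotiation proofness

This section applies to both submodels, and (T) is not assumed.

**Definition 3.** An $\varepsilon$-stable allocation is **$\varepsilon$-renegotiation proof** if, in every matched couple, each unilateral deviation that gains more than $\varepsilon$ produces an allocation that is not $\varepsilon$-stable.

Repeated games are read uniformly, as in [12]. For each $\eta>0$ and all large $K$, the requirement applies to every deviation gaining more than $\varepsilon+\eta$ over $K$ stages on average, with its $K$-stage payoff vector in place of the couple's payoff. Likewise, a *best response* is a strategy on which no deviation improves the $K$-stage average by more than $o(1)$, uniformly over deviations.

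**Theorem 5.** *Suppose that each $G_e$ is of one of the following types, which may depend on $e$.*

- (a) *A strictly competitive game, for instance a zero-sum game, with a Nash equilibrium, compact connected strategy sets and continuous payoffs.*
- (b) *An infinitely repeated finite game.*
- (c) *A potential game with compact strategy sets and continuous payoffs.*

*Then, for every $\varepsilon\ge0$ and every $\varepsilon$-stable allocation, there is an $\varepsilon$-stable and $\varepsilon$-renegotiation proof allocation with the same matching.*

In (a), one player prefers a profile to another exactly when her partner has the opposite preference. In (c), we only need a continuous function $\Phi_e$ that increases with every profitable unilateral deviation.

### 5.1 Anchored games

**Definition 4.** An efficient point $p\in C_e$ is an **anchor** if every efficient $u\in C_e$ is the payoff of a profile $\sigma(u)$ in which each player $k$ with $u_k\ge p_k$ plays a best response.

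**Lemma 6.** *Games of types (a) and (b) have anchors.*

*Proof.* (a) Every feasible payoff is efficient and is determined by either of its coordinates. Let $p$ be the payoff of an equilibrium $(x^*,y^*)$, and take this equilibrium as $\sigma(p)$.

Let $u\ne p$ be the payoff of $(x^\circ,y^\circ)$. By symmetry assume $u_1>p_1$, so that $u_2<p_2$. Let $f$ be the payoff function of player 1. The function $m(y)=\max_x f(x,y)$ is continuous, and $m(y^*)=p_1<u_1\le m(y^\circ)$. By connectedness, $m(y)=u_1$ for some $y$. Take as $\sigma(u)$ this $y$ and a best response to it.

(b) Let $\alpha_k$ be the minmax level of player $k$ in mixed stage actions. A Nash equilibrium of the stage game pays at least $\alpha$, so there is an efficient $p\ge\alpha$.

An efficient $u$ lies on the boundary of the polygon $C_e$. Hence $u=\lambda a+(1-\lambda)b$, where $\lambda\in[0,1]$ and $a,b$ are the payoffs of two pure action pairs. Plan to play the first pair at the stages $n$ with $\lfloor\lambda n\rfloor>\lfloor\lambda(n-1)\rfloor$, and the second pair otherwise. The total payoff after $n$ stages is within $R$ of $nu$ in each coordinate.

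In $\sigma(u)$ the players follow this plan. Once player $k$ departs from it, her partner holds her to $\alpha_k$ forever. If $u_k\ge p_k$, then $\alpha_k\le u_k$, so every strategy of $k$ earns at most $Ku_k+2R$ in expectation over $K$ stages. ∎

### 5.2 Moving toward the anchor

Fix a matched couple $e=\{i,j\}$ with payoff $u$. Write $\pi[w]$ for $\pi$ with $u$ replaced by $w\in C_e$.

**Lemma 7.** *Suppose that $\pi$ is $\varepsilon$-stable and that $\pi[w]$ satisfies (S1) and (S2). If $v\in C_e$ is efficient, $v_i\ge u_i$ and $v_j\ge w_j$, then $\pi[v]$ is $\varepsilon$-stable.*

*Proof.* Condition (S3) holds for $e$ by efficiency, and is unchanged for the other couples. No couple other than $e$ contains both $i$ and $j$. So each inequality in (S1) and (S2) depends on at most one coordinate of the payoff of $e$, and raising that coordinate preserves it. Those that depend on coordinate $j$ follow from $\pi[w]$. The others follow from $\pi$. ∎

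Taking $w=u$ shows that any payoff can be raised to an efficient one without losing $\varepsilon$-stability.

Now let $G_e$ have an anchor $p$. Define the **gap**
$$\Delta_e(u)=\max\{p_i-u_i,\ p_j-u_j\}.$$
If $u$ is efficient and $u\ne p$, then exactly one member, say $i$, has $u_i<p_i$. We say that she is *behind*. For $\delta>0$, let the **step** $u^\delta$ maximize first $w_j$, and then $w_i$, over
$$\{w\in C_e:\ w_i\ge\min(u_i+\delta,\ p_i)\}.\tag{2}$$
The point $u^\delta$ is efficient. Since the set (2) contains $p$, we have $u_j^\delta\ge p_j$, and therefore
$$\Delta_e(u^\delta)\le\max\{\Delta_e(u)-\delta,\ 0\}<\Delta_e(u).\tag{3}$$

**Lemma 8.** *Let $\pi$ be $\varepsilon$-stable, and let $e$ play $\sigma(u)$ with $u$ efficient. If a deviation in $e$ gains more than $\delta$ and preserves (S1) and (S2), then $u\ne p$ and $\pi[u^\delta]$ is $\varepsilon$-stable.*

*Proof.* The deviator $i$ is not playing a best response, so she is behind. The payoff $w$ of the deviation has $w_i>u_i+\delta$, so it belongs to the set (2). Hence $u^\delta_j\ge w_j$. Also $u_i^\delta\ge u_i$, and Lemma 7 applies. ∎

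The same proof covers the uniform reading. Fix $\eta>0$ and take $K$ large. A deviation that gains more than $\delta+\eta$ over $K$ stages must come from the player behind, and its $K$-stage payoff $w\in C_e$ has $w_i>u_i+\delta$.

*Proof of Theorem 5.* Keep the matching fixed. Describe a couple of type (a) or (b) by its payoff $u^e\in C_e$, and a couple of type (c) by its profile $\sigma^e$. The $\varepsilon$-stable descriptions form a nonempty compact set. Choose one that minimizes
$$\sum_{\text{types (a), (b)}}\Delta_e(u^e)\ -\sum_{\text{type (c)}}\Phi_e(\sigma^e).$$
Raising a payoff does not increase its gap. So by Lemma 7 we may assume that each $u^e$ in the first sum is efficient. Let these couples play $\sigma(u^e)$.

Suppose that a profitable deviation preserves $\varepsilon$-stability. In a couple of type (c), it increases $\Phi_e$. In any other couple, it gains more than some $\delta>0$, and Lemma 8 and (3) give an $\varepsilon$-stable step that decreases $\Delta_e$. Both cases contradict minimality. ∎

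Thus, for games of types (a)–(c), a core stable and renegotiation proof allocation always exists in the additive separable submodel. For roommates satisfying (T), one exists exactly when a balanced aspiration is realizable.

**Example 2.** Connectedness, which is automatic with mixed strategies, cannot be dropped from (a). Let one doctor and one hospital use pure strategies, with payoffs $A$ and $3-A$, where the doctor chooses a row of
$$A=\begin{pmatrix}-1&1&2\\-1&2&1\end{pmatrix}.$$
The first column gives an equilibrium. The stable outcomes are the entries $1$ and $2$. From an entry $1$ the doctor can move to a $2$, and from a $2$ the hospital can move to a $1$. So no stable outcome is renegotiation proof. □

**Remark 2.** The proofs in this section are unchanged if (S3) is omitted, so that matched couples cannot block, or if (S1) is imposed on total utilities. Theorem 5 therefore holds under these conventions too.

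## 6 Bi-matrix matching games

Suppose now that each $G_e$ is given by rational matrices $(A,B)$. It is either a strictly competitive game in mixed strategies, zero-sum games included, or an infinitely repeated game.

**Theorem 9.** *For such games and rational $\varepsilon>0$, the following can be done in time polynomial in the input size and in $R/\varepsilon$.*

1. *In either submodel, turn an $\varepsilon$-stable allocation with rational payoffs into an $\varepsilon$-stable and $\varepsilon$-renegotiation proof allocation with the same matching.*
2. *In the additive separable submodel, compute an $\varepsilon$-stable and $\varepsilon$-renegotiation proof allocation.*
3. *In the roommates submodel under (T), given a rational balanced aspiration, decide whether a stable allocation exists. If so, compute an $\varepsilon$-stable and $\varepsilon$-renegotiation proof allocation.*

We use that linear programs [16] and maximum weight matchings in general graphs [8] can be solved in polynomial time. We also use that a strictly competitive bi-matrix game satisfies $B=-\gamma A+c\mathbf 1$ for some $\gamma>0$ and $c\in\mathbb R$, where $\mathbf 1$ is the all-ones matrix [2].

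> **Algorithm 2: Renegotiation by steps.** Input: an $\varepsilon$-stable allocation $\pi$.
>
> 1. Raise the payoff of each matched couple to an efficient one.
> 2. While some matched couple has a payoff $u$ different from its anchor and $\pi[u^\varepsilon]$ is $\varepsilon$-stable, replace $u$ by $u^\varepsilon$.
> 3. Let each couple play $\sigma(u)$, where $u$ is its final payoff.

*Proof of Theorem 9.* **Correctness of Algorithm 2.** Stability is preserved in line 1 by Lemma 7, and in line 2 by construction. Gaps start at most $R$, so by (3) each couple takes at most $\lceil R/\varepsilon\rceil$ steps. At termination, Lemma 8 with $\delta=\varepsilon$ gives $\varepsilon$-renegotiation proofness.

**Operations on payoffs.** In both classes of games, $C_e$ is the convex hull of the pure payoff pairs. In the strictly competitive case it is a segment, by [2]. So computing an offer, a value of $s_e$, an efficient improvement or a step takes at most two linear programs.

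The numbers do not grow from step to step. Indeed, $u^\varepsilon_i=\min(u_i+\varepsilon,p_i)$: otherwise, since $u_j>u_j^\varepsilon$ by efficiency, a small move from $u^\varepsilon$ toward $u$ would stay in the set (2) and raise $w_j$. After $r$ steps from $u$, the member behind therefore receives $\min(u_i+r\varepsilon,p_i)$, and this number determines her partner's payoff.

**Anchors and profiles.** In a strictly competitive game, optimal strategies $(x^*,y^*)$ of the matrix game $A$ form an equilibrium, and linear programming finds them. Suppose that $u_1>p_1$, the other case being symmetric. Move $y$ along the segment from $y^*$ to a column containing a largest entry of $A$. Stop when some row first pays $u_1$, which requires solving one linear equation per row. That row and $y$ form $\sigma(u)$.

In a repeated game, linear programs give $\alpha$, the punishing actions, and an anchor that maximizes $w_1+w_2$ over the points $w\ge\alpha$ of $C_e$. The profile $\sigma(u)$ is described by the punishing actions, two pure action pairs and $\lambda$. The last two items are read off an edge of the polygon.

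**Counting.** Let $N$ be the number of agents and $\rho=1+R/\varepsilon$. Algorithm 2 takes $O(N\rho)$ steps. Finding a step requires testing at most $N$ couples, and each test concerns only the $O(N)$ couples that meet the tested one. This proves part 1. Running Algorithm 1 first proves part 2.

For part 3, build the demand graph and weight each edge by its number of active endpoints. A maximum weight matching covers all active doctors if any matching does. If it does not cover them, Theorem 4 shows that no stable allocation exists. Otherwise it gives a stable allocation, to which part 1 applies. ∎

| Task | Number of linear programs |
|---|---|
| Deferred acceptance on a payoff grid | $O(N^2\rho)$ |
| Realizability of a balanced aspiration | $O(N^2)$, and one matching problem |
| Renegotiation by steps | $O(N^3\rho)$ |

*Table 1: Complexity for $N$ agents, with $\rho=1+R/\varepsilon$.*

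**Remark 3.** If all games are zero-sum, the aspiration in part 3 need not be supplied. After normalization, $C_e$ is a segment on a line $w_i+w_j=c_e$. Pairs whose segment misses $\mathbb R_+^2$ can be ignored. For the others, (T) applied at the endpoints shows that $C_e$ contains the whole nonnegative part of the line. Minimize $\sum_i v_i$ subject to $v\ge0$ and $v_i+v_j\ge c_e$ for these pairs. By complementary slackness, an optimal dual solution satisfies (1), so an optimal $v$ is a balanced aspiration.

## 7 Conclusions

The existence and computation results of [12] rest on two facts. Every stability constraint outside a couple involves at most one of its members. In a game with an anchor, only the member behind needs to be deterred from deviating. Together these facts replace the construction of constrained equilibria, and the separate convergence proofs, by the minimization of one function.

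For roommates outside the quasi-linear case, [12] takes the efficient computation of a balanced aspiration from a claim of [3], and notes that the claim remains to be checked. We leave that question open as well.
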